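# Spurious Association in the Best Tubes: The Quadratic Rate Can Fail with Three Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The CATCH algorithm scores a predictor by root chi-square statistics computed in tubes, which restrict the other predictors. A tube of positive probability conditions only approximately, so an irrelevant predictor can keep a spurious score. We ask how small this score can be made when tubes may have any shape, may be randomized, and are chosen with knowledge of the distribution. Take a binary predictor that is conditionally independent of a response with $C$ classes. Let $\beta(C)$ be the exponent at which the population score of the best partition into $K$ tubes decays, in the worst case over distributions. Propensity score stratification gives exponent 1, and smooth one-dimensional models suggest 2. We show that $\beta(2)=2$, but that $5/3\le\beta(3)\le 39/20$ and $1<\beta(C)<2$ for all $C\ge3$. Moreover, $\beta(C)-1$ lies between constant multiples of $C^{-1/2}(\log C)^{-3/2}$ and $C^{-1/3}$. Our tubes need no smoothness and no restriction on dimension. The obstructions are explicit nonsmooth distributions for which every tube is confounded. The exact value of $\beta(C)$ for $C\ge3$ is not determined.

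Keywords: Confounding, Contingency efficacy, Stratification, Factorization norm

## 1. Introduction

A predictor may be associated with a categorical response only because both depend on other predictors. The CATCH algorithm of Tang et al. [14] guards against this by computing its contingency tables inside tubes. Each tube holds a fraction $a$ of the observations, and its shape is adapted to the data. The consistency theory in [14] takes the limiting score of an irrelevant predictor to be zero. For fixed $a$, however, the other predictors still vary inside a tube, and some association can remain. How much of it is due to a poor choice of tube, and how much would remain under the best choice?

Earlier work controls residual confounding mainly by making strata homogeneous. Cochran [3] studies subclassification on one covariate, where smooth regressions leave a bias of order $K^{-2}$ with $K$ strata. Rosenbaum and Rubin [13] stratify on the propensity score. This works in any dimension, but without smoothness it guarantees only a within-stratum covariance of order $K^{-1}$. Kim et al. [9] bound the departure from conditional independence by the squared diameter of the bins, under Lipschitz-type conditions. D'Amour and Franks [4] observe that homogeneity is unnecessary, since only a conditional covariance has to vanish, and they construct such reductions in a Gaussian model.

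We optimize over all tubes. Two features of the CATCH score distinguish this problem from the estimation of an average effect. The score averages nonnegative statistics, so errors in different tubes cannot cancel. It also uses the whole $2\times C$ table, so each tube must balance all the classes at once.

The answer depends on the number of classes. For every fixed $C$, suitable tubes improve on $K^{-1}$ by a power of $K$, uniformly over distributions. With two classes they reach the quadratic exponent. With three classes there is a distribution, with one confounder and continuous class probabilities, for which every tube of probability $a$ has spurious association at least a constant times $a^{39/20}$. As $C$ grows, the best worst-case exponent tends to 1 at a polynomial rate in $C$. Both the positive and the negative results come from a geometric problem, about sequences of points whose initial segments can be cut off by hyperplanes.

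Section 2 defines the spurious score. Section 3 constructs good tubes, and Section 4 constructs the unfavorable distributions. Section 5 combines the two. The proof of one geometric estimate is in the Appendix.

## 2. Spurious Contingency Efficacy

Let $X\in\{0,1\}$ be the predictor under study, $Z$ the vector of the other predictors, and $Y\in\{1,\dots,C\}$ the response, with $C\ge2$. Throughout, $X$ is irrelevant: $X$ and $Y$ are independent given $Z$. Put
$$p=P(X=1\mid Z),\qquad q_c=P(Y=c\mid Z).$$
Then $q=(q_1,\dots,q_C)$ lies in the probability simplex $\Delta$. Let $U$ be an independent uniform variable, used for randomization. Constants implied by $\lesssim$ and $\gtrsim$ depend only on $C$.

**Definition 1.** A *tube* is an event $T$ of positive probability determined by $(Z,U)$. Write $\bar p=E(p\mid T)$, $\bar q=E(q\mid T)$ and $\sigma(T)=\operatorname{Cov}(p,q\mid T)\in\mathbb R^C$. With $0/0=0$, the *spurious efficacy* of $T$ is
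$$\phi(T)=\left(\sum_{c=1}^C\frac{\sigma_c(T)^2}{\bar p(1-\bar p)\bar q_c}\right)^{1/2}.\tag{2.1}$$

By conditional independence, $\sigma_c(T)=P(X=1,Y=c\mid T)-\bar p\bar q_c$. Hence $\phi(T)$ is the limit of $(\mathcal X^2/m)^{1/2}$, where $\mathcal X^2$ is Pearson's statistic for the $m$ observations in $T$. The tube efficacy of [14] is $P(T)^{1/2}\phi(T)$. We omit the first factor, which CATCH holds fixed across predictors.

A table with two rows has $\phi\le1$, and the Cauchy–Schwarz inequality gives
$$\phi(T)\ge2\|\sigma(T)\|_1.\tag{2.2}$$

**Definition 2.** The *best spurious score* with $K$ tubes is
$$S_K(P)=\inf\sum_kP(T_k)\phi(T_k),$$
where the infimum is over partitions into at most $K$ tubes. The *deconfounding exponent* is
$$\beta(C)=\sup\Big\{b:\ \sup_PS_K(P)=O(K^{-b})\Big\},$$
where $P$ ranges over all distributions with $C$ classes for which $X$ is irrelevant.

The sum is the population importance score when a center is drawn at random and its tube is the cell that contains it.

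**Remark 2.1.** *If $Z$ has no atoms, randomization is unnecessary. By Dvoretzky et al. [6], a randomized finite partition of an atomless space can be replaced by an ordinary one that preserves, on each cell, the integrals of finitely many given integrable functions. Apply this to $q$ and $pq$.*

## 3. Constructing Tubes with Small Efficacy

### 3.1. Ladders

**Definition 3.** A *ladder* of length $N$ is a sequence $(\theta^{(k)},q^{(k)})\in[-1,1]^C\times\Delta$, $1\le k\le N$, such that
$$\langle\theta^{(j)},q^{(k)}\rangle\ge0\ \text{ for } j\le k,\qquad \langle\theta^{(j)},q^{(k)}\rangle\le0\ \text{ for } j>k.$$
Its *steps* are $\delta_k=\langle\theta^{(k)},q^{(k)}\rangle\in[0,1]$.

Every subsequence of a ladder is a ladder.

**Lemma 3.1.** *There is an absolute constant $c_0\ge2$ such that every ladder has the following properties.*

*(1) $\sum_k\delta_k^{C/2}\lesssim1$.*

*(2) For $0<\delta\le1$, the number of steps that are at least $\delta$ is $\lesssim\delta^{-\kappa_0}$, where $\kappa_0=c_0\sqrt C(\log C)^{3/2}$.*

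*Consequently, with $\kappa=\min\{C/2,\kappa_0\}$,*
$$\sum_{k=1}^N\delta_k\lesssim N^{1-1/\kappa}.\tag{3.1}$$

*Proof.* For (1) we pack spherical caps, in the spirit of Dudley [5]. Discard the zero steps. Let $V$ be the subspace of $\mathbb R^C$ in which coordinates sum to zero. For $j<k$ we have $\langle\theta^{(k)},q^{(k)}-q^{(j)}\rangle\ge\delta_k$. Projecting $\theta^{(k)}$ on $V$ and normalizing gives a unit vector $u_k\in V$ with
$$\langle u_k,q^{(k)}-q^{(j)}\rangle\ge\delta_k/\sqrt C\qquad(j<k).$$
For $k=1$ take any unit vector in $V$. Consider the caps
$$E_k=\{q^{(k)}+v:\ v\in V,\ |v|\le1,\ \langle u_k,v\rangle>1-\delta_k/\sqrt C\}.$$
A point of $E_k$ is at distance greater than 1 from each earlier $q^{(j)}$, so the caps are disjoint. They lie in a bounded part of a $(C-1)$-dimensional affine space, and $E_k$ has volume $\gtrsim\delta_k^{C/2}$. This proves (1).

Part (2) is proved in the Appendix.

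If $\kappa=C/2$, then (3.1) follows from (1) by Hölder's inequality. Otherwise (2) shows that the $j$th largest step is $\lesssim j^{-1/\kappa_0}$. Since $\kappa_0>1$, summing over $j$ gives (3.1). □

### 3.2. Choosing Tubes by Duality

**Lemma 3.2.** *For every random pair $(p,q)\in[0,1]\times\Delta$ and every $K\ge2$, there is a partition into at most $K$ events determined by $(p,q,U)$ such that*
$$\sum_kP(T_k)\|\sigma(T_k)\|_1\lesssim K^{-1-1/\kappa}.$$

*Proof.* Put $m=\lfloor K/2\rfloor$. Let $0=t_0<\dots<t_N=1$ consist of the points $j/m$, $0\le j\le m$, and the $j/m$-quantiles of $p$, $0<j<m$. Then $N+1\le K$, and every open interval $(t_k,t_{k+1})$ has length and probability at most $1/m$.

We attach one cell $T_k$, possibly empty, to each $t_k$. The cell is not required to keep $p$ near $t_k$. Put
$$G_k=E[1_{T_k}(p-t_k)q].$$
The coordinates of $G_k$ sum to $E[1_{T_k}(p-t_k)]$. Therefore $P(T_k)\sigma(T_k)=G_k-\bar q\sum_cG_{k,c}$, where $\bar q=E(q\mid T_k)$, and
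$$P(T_k)\|\sigma(T_k)\|_1\le2\|G_k\|_1.\tag{3.2}$$

As the randomized partition varies, $(G_0,\dots,G_N)$ ranges over a bounded convex set in a finite-dimensional space. The minimax theorem, applied to its closure, gives
$$\inf\sum_k\|G_k\|_1=\max_{\theta^{(0)},\dots,\theta^{(N)}\in[-1,1]^C}EH,\qquad H=\min_k\,(p-t_k)\langle\theta^{(k)},q\rangle.\tag{3.3}$$
Here we used that, for fixed $\theta^{(k)}$, the best partition sends each $(p,q)$ to a minimizing index.

Fix the $\theta^{(k)}$. For $0\le k<N$ let
$$A_k=\{v\in\Delta:\ \langle\theta^{(j)},v\rangle\ge0\text{ for }j\le k,\quad \langle\theta^{(j)},v\rangle\le0\text{ for }j>k\}.$$
When $A_k$ is nonempty, let $q^{(k)}$ maximize $\langle\theta^{(k)},\cdot\rangle$ on it, with maximum $\delta_k$. The resulting pairs form a ladder of length at most $K$.

If $H>0$, then $p\in(t_k,t_{k+1})$ for some $k$, and the signs of the factors $p-t_j$ force $q\in A_k$. In that case $H\le\delta_k/m$. It follows from (3.1) that
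$$EH\le m^{-2}\sum_k\delta_k\lesssim K^{-1-1/\kappa}.$$
Now apply (3.2) and (3.3). □

### 3.3. The Efficacy Bound

**Theorem 3.1.** *For every distribution with $X$ irrelevant and every $K\ge2$,*
$$S_K(P)\lesssim(\log K)^{2C+2}\,K^{-1-1/\kappa}.$$
*If $p$, $1-p$ and all the $q_c$ are at least $\varepsilon>0$, then $S_K(P)\lesssim\varepsilon^{-1}K^{-1-1/\kappa}$.*

*Proof.* Under the last assumption, $\phi(T)\le\sqrt2\,\varepsilon^{-1}\|\sigma(T)\|_1$, and Lemma 3.2 applies.

In general, let $s(u)$ be the smallest number $2^{-i}$, $i\ge0$, that is at least $\max\{u,K^{-4}\}$. Group the values of $Z$ by whether $p\le1/2$ and by the numbers
$$s_0=s(\min\{p,1-p\}),\qquad s_c=s(q_c),\quad 1\le c\le C.$$
There are $\lesssim(\log K)^{C+1}$ groups. Fix one. Replacing $X$ by $1-X$ if necessary, assume that $p\le1/2$ on it. For a tube inside this group, let $\phi_c^2$ be the $c$th summand in (2.1).

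We have $\operatorname{Var}(p\mid T)\le s_0\bar p$ and $\operatorname{Var}(q_c\mid T)\le s_c\bar q_c$, so $\phi_c^2\le2s_0s_c$. If $\min\{s_0,s_c\}<2K^{-4}$, this gives $\phi_c\le2K^{-2}$. Otherwise $p>s_0/2$ and $q_c>s_c/2$ throughout the group, and
$$\phi_c\le\sqrt8\,\big|\operatorname{Cov}(p/s_0,\ q_c/s_c\mid T)\big|.$$

The variable $p/s_0$ lies in $[0,1]$. The vector $(q_c/s_c)_c$ lies in the intersection of $[0,1]^C$ with a hyperplane, so a similarity whose ratio depends only on $C$ maps it into $\Delta$. Share the $K$ cells equally among the groups, and apply Lemma 3.2 to the rescaled pair in each group. Since $1+1/\kappa\le2$, this proves the bound for large $K$. The remaining values of $K$ are covered by $\phi\le1$. □

**Remark 3.1.** *(Tubes of equal size) Assume the lower bound $\varepsilon$ in Theorem 3.1, and let $0<4a\le\eta<1$. Take $K=\lfloor\eta/(2a)\rfloor$. Discard the cells whose efficacy exceeds $2/\eta$ times the average. Split the others, by independent randomization, into pieces of probability $a$, and discard the remainders. Splitting does not change $\phi$. Thus probability at least $1-\eta$ is covered by disjoint tubes of probability exactly $a$, each with $\phi=O(a^{1+1/\kappa})$. The constant depends only on $C,\varepsilon,\eta$.*

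## 4. Distributions for Which Every Tube Is Confounded

### 4.1. A Criterion

**Lemma 4.1.** *Let $D\le C-1$ and $\alpha>0$. Suppose that bounded measurable maps $w,\theta:[0,1)\to\mathbb R^D$ satisfy*
$$(t-s)\,\langle\theta(s),w(t)-w(s)\rangle\ge b\,|t-s|^{1+\alpha}\quad\text{for all }s,t,\tag{4.1}$$
*with $b>0$. Then there are a constant $b'>0$ and a distribution with $X$ irrelevant, $Z$ uniform on $[0,1)$, $p=\frac14+\frac12Z$ and all $q_c\ge1/(2C)$, such that*
$$\phi(T)\ge b'P(T)^{1+\alpha}\ \text{ for every tube }T,\qquad S_K(P)\ge b'K^{-1-\alpha}\ \text{ for every }K.\tag{4.2}$$

*Proof.* Let $q$ be the image of $w(Z)$ under an injective affine map that carries the range of $w$ into $\{v\in\Delta:\min_cv_c\ge1/(2C)\}$. Draw $X$ and $Y$ independently given $Z$.

Let $P(T)=a$ and $s=E(Z\mid T)$. By (4.1),
$$\langle\theta(s),\operatorname{Cov}(Z,w(Z)\mid T)\rangle=E\big[(Z-s)\langle\theta(s),w(Z)-w(s)\rangle\mid T\big]\ge b\,E\big[|Z-s|^{1+\alpha}\mid T\big].$$
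Given $T$, the density of $Z$ is at most $1/a$, so $|Z-s|\ge a/4$ with conditional probability at least $1/2$. Since $\theta$ is bounded and the affine map is injective, (2.2) gives the first inequality in (4.2). The second follows because $\sum_kP(T_k)^{2+\alpha}\ge K^{-1-\alpha}$ by convexity. □

For two classes, $w(t)=t$ and $\theta=1$ give $\alpha=1$. To obtain $\alpha<1$ we need a curve that crosses its separating hyperplanes at infinite speed. The device below, an area coordinate that cancels the cross terms between scales, comes from the geometry of the Heisenberg group. See the rough vertical curves of Kozhevnikov [10] and of Antonelli and Young [2]. We verify (4.1) directly.

### 4.2. Three Classes

**Lemma 4.2.** *Condition (4.1) holds for some continuous $w$ and $\theta$ with $D=2$ and $\alpha=19/20$.*

*Proof.* For $k\ge0$ put $\omega_k=2^{20k}$ and $A_k=(2^{k+1}/\omega_k)^{1/2}$. Define
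$$x_k(t)=A_k\cos\omega_kt,\qquad y_k(t)=A_k\sin\omega_kt,$$
$$z_{kk}(t)=\tfrac14A_k^2\sin2\omega_kt,\qquad z_{jk}(t)=\int_0^ty_j(r)x_k'(r)\,dr\quad(j\ne k).$$
The product formula for sines gives $|z_{jk}|\le A_jA_k\omega_k/|\omega_j-\omega_k|\le2A_jA_k$ for $j\ne k$. Hence the series
$$x=\sum_kx_k,\qquad y=\sum_ky_k,\qquad z(t)=t+\sum_{j,k}z_{jk}(t)$$
converge absolutely and uniformly. Take $w=(x,z)$ and $\theta=(-y,1)$. Then
$$M:=\langle\theta(s),w(t)-w(s)\rangle=t-s+\sum_{j,k}M_{jk},$$
where $M_{jk}=z_{jk}(t)-z_{jk}(s)-y_j(s)\{x_k(t)-x_k(s)\}$. Write $h=|t-s|>0$ and $u_k=\omega_kh$.

*Diagonal terms.* With $v=\omega_ks$ and $v'=\omega_kt$,
$$M_{kk}=\tfrac12A_k^2\big[\sin(v'-v)+(\sin v'-\sin v)(\cos v'-\cos v)\big].$$
The product has absolute value at most $1-\cos u_k$. Therefore
$$\frac{M_{kk}}{t-s}\ge2^k\,\frac{g(u_k)}{u_k},\qquad g(u)=\sin u+\cos u-1.$$
We use three bounds:
$$g(u)\ge u(1-u)\ \ (0\le u\le1),\qquad g(u)\ge-\tfrac52,\qquad g(u)\ge-\tfrac45u\ \ (u\ge0).$$
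For the last, note that $g\ge0$ on $[0,\pi/2]$, that $g(u)\ge-\sqrt2(u-\pi/2)\ge-u/\sqrt2$ on $[\pi/2,\pi]$, and that $g\ge-1-\sqrt2>-4\pi/5$ everywhere.

*Cross terms.* For $j\ne k$, integration by parts gives
$$M_{jk}=\int_s^t\{y_j(r)-y_j(s)\}x_k'(r)\,dr=\int_s^ty_j'(r)\{x_k(t)-x_k(r)\}\,dr.$$
Together with the bound on $z_{jk}$, this yields $|M_{jk}|\le A_jA_k\min\{2u_i,6\}$, where $i=\min\{j,k\}$. Since $A_{k+1}/A_k=2^{-19/2}<1/724$,
$$\frac1h\sum_{j\ne k,\ \min\{j,k\}=i}|M_{jk}|\le\frac{4\cdot2^i}{723}\min\Big\{2,\frac6{u_i}\Big\}\le2^i\min\Big\{\frac1{90},\frac1{30u_i}\Big\}.$$

*Summation.* Let $m$ be the first index with $u_m>2^{-10}$. Then $u_{m+1}>2^{10}$, so $\sum_{k>m}2^k/u_k\le2^m/500$. Treating $k<m$, $k=m$ and $k>m$ separately,
$$\begin{aligned}\frac M{t-s}&\ge1+(1-2^{-10})\sum_{k<m}2^k-\frac45\,2^m-\frac1{90}\sum_{i\le m}2^i-3\sum_{k>m}\frac{2^k}{u_k}\\&\ge2^m\Big(1-2^{-10}-\frac45-\frac1{45}-\frac3{500}\Big)\ \ge\ \frac{2^m}7.\end{aligned}$$
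Finally, $2^m=\omega_m^{1/20}>2^{-1/2}h^{-1/20}$. Hence $(t-s)M\ge h^{39/20}/10$. □

### 4.3. Many Classes

**Lemma 4.3.** *For every integer $L\ge1$, condition (4.1) can be satisfied with $\alpha=8/L$ and $D=O(L^3)$, where the implied constant is absolute.*

*Proof.* We start from the known low-rank approximation of the greater-than matrix; see Alon et al. [1]. Write $i\in\{0,\dots,2^L-1\}$ in binary as $i_1\cdots i_L$. With orthonormal vectors $e$ indexed by binary strings, put
$$u_i=\sum_{l=1}^L(1-2i_l)\,e_{i_1\cdots i_{l-1}(1-i_l)},\qquad v_j=\sum_{l=1}^Le_{j_1\cdots j_l}.$$
Then $\langle u_i,v_j\rangle=\operatorname{sign}(j-i)$ and $|u_i|^2=|v_j|^2=L$.

By Johnson and Lindenstrauss [8], any $n$ unit vectors can be mapped into $O(\epsilon^{-2}\log n)$ dimensions with all inner products changed by at most $\epsilon$. Use $\epsilon=1/(2L)$, and take the antisymmetric part of the resulting approximation to $\operatorname{sign}(j-i)$. We obtain an antisymmetric matrix
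$$G(i,j)=\langle\xi_i,\eta_j\rangle,\qquad \xi_i,\eta_j\in\mathbb R^r,\quad r=O(L^3),$$
with $\frac12\le G(i,j)\le\frac32$ for $i<j$.

Let $t_1,t_2,\dots$ be the digits of $t$ in base $2^L$, using the terminating expansion when there is a choice. With $\rho=1/16$, put
$$x(t)=\sum_k\rho^k\eta_{t_k},\qquad y(t)=\sum_k\rho^k\xi_{t_k},\qquad z(t)=-\sum_{k<l}\rho^{k+l}G(t_k,t_l).$$
Take $w=(x,z)$ and $\theta=(y,1)$. Antisymmetry gives $\langle y(s),x(s)\rangle=0$. Thus $M=\langle\theta(s),w(t)-w(s)\rangle$ equals
$$\sum_k\rho^{2k}G(s_k,t_k)+\sum_{k<l}\rho^{k+l}\big[G(s_k,t_l)-G(t_k,t_l)+G(s_l,t_k)+G(s_k,s_l)\big].$$

Let $m$ be the first position at which $s$ and $t$ differ. Every term with $k<m$ vanishes. The term $\rho^{2m}G(s_m,t_m)$ has the sign of $t-s$ and absolute value at least $\rho^{2m}/2$. The other terms total at most
$$\rho^{2m}\left(\frac32\cdot\frac{\rho^2}{1-\rho^2}+\frac{6\rho}{(1-\rho)(1-\rho^2)}\right)<0.41\,\rho^{2m}$$
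in absolute value. Also $|t-s|\le2^{-L(m-1)}$, so $\rho^{2m}\ge|t-s|^{8/L}/256$. This proves (4.1). □

**Theorem 4.1.** *There is an absolute constant $c_1$ such that, for every $C\ge2$, some distribution of the form in Lemma 4.1 satisfies (4.2) with*
$$\alpha=1\quad(C=2),\qquad\alpha=\min\{19/20,\ c_1C^{-1/3}\}\quad(C\ge3).$$

*Proof.* The case $C=2$ was noted after Lemma 4.1, and Lemma 4.2 gives $19/20$ for every $C\ge3$. For large $C$, apply Lemma 4.3 with $L$ the integer part of a sufficiently small multiple of $C^{1/3}$. Condition (4.1) remains true when $\alpha$ is increased. We may therefore take $c_1$ so large that the minimum equals $19/20$ for the remaining $C$. □

**Remark 4.1.** *The first inequality in (4.2) concerns each tube separately. It therefore covers overlapping tubes and every tube distance, including all weighted distances available to CATCH. The dependence among the predictors is mild: $\operatorname{Var}(p)/\operatorname{Var}(X)=1/12$, well below the bound $0.5$ assumed in Section 7 of [14].*

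**Remark 4.2.** *Pearson's statistic is symmetric in rows and columns. The quadratic rate therefore also fails, in the worst case, for a predictor with three levels and a binary response.*

## 5. The Deconfounding Exponent

Theorems 3.1 and 4.1 together give our main result.

**Theorem 5.1.** *For a binary irrelevant predictor, $\beta(2)=2$. For every $C\ge3$,*
$$\max\left\{\frac2C,\ \frac1{c_0\sqrt C\,(\log C)^{3/2}}\right\}\ \le\ \beta(C)-1\ \le\ \min\left\{\frac{19}{20},\ \frac{c_1}{C^{1/3}}\right\},$$
*where $c_0$ and $c_1$ are absolute constants. In particular, $5/3\le\beta(3)\le39/20$, the exponent equals 2 only when $C=2$, and $\beta(C)\to1$ as $C\to\infty$.*

**Remark 5.1.** *The bounds do not determine $\beta(C)$ for any $C\ge3$. The gap between the powers $1/2$ and $1/3$ parallels the gap between the standard bounds, of orders $\log^2N$ and $\log^3N$, on the approximate rank of the $N\times N$ greater-than matrix; see [1]. Also, the tubes of Section 3 depend on the distribution. They show what an adaptive rule can aim for, and we make no claim about the sample size needed to estimate them.*

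## Appendix

### Proof of Lemma 3.1(2)

We repeatedly find two large sets of indices that hardly interact, and then use the fact that a matrix of low rank cannot have many such parts. This strategy is borrowed from work on the log-rank problem by Nisan and Wigderson [12] and Lovett [11]. Testing a triangular sign pattern against the Hilbert matrix is classical.

For a matrix $\Omega$, let $\gamma_2(\Omega)$ be the minimum of $\max_{i,j}|u_i||v_j|$ over factorizations $\Omega_{ij}=\langle u_i,v_j\rangle$. This norm bounds every entry and does not increase on passing to a submatrix. It is invariant under transposition and under permutations of rows or columns. For a block diagonal matrix it is the maximum over the blocks.

For positive probability vectors $\nu,\nu'$, let $\|\Omega\|_{\nu,\nu'}$ be the sum of the singular values of $(\sqrt{\nu_i}\,\Omega_{ij}\sqrt{\nu'_j})$. We use two facts.

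(a) $\|\Omega\|_{\nu,\nu'}\le\gamma_2(\Omega)$, since the trace norm of a product is at most the product of the Frobenius norms.

(b) There are sets $A',B'$ with $\nu(A'),\nu'(B')\ge3/4$ and $\gamma_2(\Omega_{A'B'})\le4\|\Omega\|_{\nu,\nu'}$. Indeed, the singular value decomposition gives a factorization with $\sum_i\nu_i|u_i|^2=\sum_j\nu'_j|v_j|^2=\|\Omega\|_{\nu,\nu'}$, and Markov's inequality applies.

Call a square matrix *ordered* if it is antisymmetric and nonnegative above the diagonal. Principal submatrices of ordered matrices are ordered. For $r\ge4$ put
$$J=\lceil\log_2(16r)\rceil,\qquad\eta=\frac1{128J},\qquad L=\Big\lceil\max\Big\{\sqrt{r/\eta},\ \frac{8\pi}{\eta^2}\Big\}\Big\rceil,\qquad\tau=9LJ.$$
Then $\tau=O(\sqrt r(\log r)^{3/2})$ with an absolute constant.

**Lemma A.1.** *Let $\Omega$ be ordered, of size $N\ge2^L$ and rank at most $r$, with $\gamma_2(\Omega)\le1$. There are disjoint index sets $A',B'$, each of size at least $e^{-8L}N$, such that $\gamma_2(\Omega_{A'B'})\le8\eta$.*

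*Proof.* Keep the first $N'$ indices, where $N'$ is the largest power of 2 not exceeding $N$. By Hilbert's inequality [7], the matrix with entries $1/(j-i)$ and zero diagonal has operator norm at most $\pi$. By (a), the retained matrix has trace norm at most $N'$. Hence
$$\sum_{i<j\le N'}\frac{\Omega_{ij}}{j-i}\le\frac{\pi N'}2.$$
At dyadic level $l$, $1\le l\le L$, there are $2^{l-1}$ pairs of sibling intervals $A<B$, each interval of length $N'2^{-l}$. All the rectangles $A\times B$ are disjoint. If $\Omega$ had mean greater than $\mu$ on each of them, every level would contribute more than $N'\mu/4$ to the sum. Thus some such rectangle has mean at most $\mu=2\pi/L$, with $|A|=|B|\ge2^{-L-1}N$. On this rectangle $0\le\Omega_{ij}\le1$.

Put $\lambda=\eta/r$. Over probability vectors $\nu$ on $A$ and $\nu'$ on $B$, minimize
$$\sum_{i,j}\nu_i\Omega_{ij}\nu'_j+\lambda\sum_i\nu_i\log(|A|\nu_i)+\lambda\sum_j\nu'_j\log(|B|\nu'_j).$$
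All three terms are nonnegative, and the minimum is at most $\mu$. A minimizer has positive coordinates, because $u\log u$ has slope $-\infty$ at zero.

The first-order condition says that $\sum_j\Omega_{ij}\nu'_j+\lambda\log(|A|\nu_i)$ is constant in $i$. Averaging against $\nu$ shows that this constant is at most $\mu$. Since $\Omega_{ij}\ge0$,
$$|A|\nu_i\le e^{\mu/\lambda}\le e^{2\pi L},\tag{A.1}$$
and the same holds for $\nu'$.

Next perturb to $\nu_i(1+tf_i)$ and $\nu'_j(1\pm tg_j)$, where $f$ and $g$ have mean 0 and variance 1 under $\nu$ and $\nu'$. The second-order condition gives
$$\Big|\sum_{i,j}\nu_if_i\,\Omega_{ij}\,\nu'_jg_j\Big|\le\lambda.$$
Let $W=(\sqrt{\nu_i}\,\Omega_{ij}\sqrt{\nu'_j})$, and let $\Pi,\Pi'$ be the orthogonal projections on $\sqrt\nu,\sqrt{\nu'}$. We have shown that $(I-\Pi)W(I-\Pi')$ has operator norm at most $\lambda$. Its trace norm is therefore at most $r\lambda=\eta$.

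The rest of $W$ is $\Pi W+(I-\Pi)W\Pi'$. Each of these two matrices has rank at most one and norm at most $\sqrt\mu$. This is because the weighted row means and column means of $\Omega_{AB}$ lie in $[0,1]$ and average to at most $\mu$. Thus
$$\|\Omega_{AB}\|_{\nu,\nu'}\le\eta+2\sqrt\mu\le2\eta.$$
Now apply (b). By (A.1), both resulting sets have size at least $\frac34e^{-2\pi L}2^{-L-1}N\ge e^{-8L}N$. □

**Lemma A.2.** *An ordered matrix $\Omega$ of size $N\ge e^\tau$ and rank at most $r$ has a principal submatrix of size at least $e^{-\tau}N$ whose $\gamma_2$ norm is at most $\gamma_2(\Omega)/2$.*

*Proof.* We may assume that $\gamma_2(\Omega)=1$. Apply Lemma A.1, then apply it inside each of the two sets obtained, and continue for $J$ rounds. This gives $m=2^J\ge16r$ disjoint sets $I_1,\dots,I_m$, each of size at least $e^{-8LJ}N$.

On their union write $\Omega=\Omega^0+\Omega^1$, where $\Omega^0$ consists of the diagonal blocks $\Omega_{I_kI_k}$. Consider the entries whose two indices were first separated in a given round. After permuting rows and columns, they form a block diagonal matrix with $\gamma_2$ norm at most $8\eta$. Summing over rounds gives $\gamma_2(\Omega^1)\le8\eta J=1/16$.

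Let $\nu^{(k)}$ be uniform on $I_k$, and let $\nu$ be the average of the $\nu^{(k)}$. After weighting by $\nu$, every singular value of $\Omega^0$ is at most $1/m$. By (a), this weighted matrix is within trace norm $1/16$ of a matrix of rank at most $r$. Its singular values after the first $r$ therefore sum to at most $1/16$. Hence
$$\frac1m\sum_k\|\Omega_{I_kI_k}\|_{\nu^{(k)},\nu^{(k)}}=\|\Omega^0\|_{\nu,\nu}\le\frac rm+\frac1{16}\le\frac18.$$
Choose a block whose norm is at most $1/8$, apply (b), and intersect the two sets. The intersection contains at least half of the block, and the corresponding principal submatrix has $\gamma_2\le1/2$. Its size is at least $\frac12e^{-8LJ}N\ge e^{-\tau}N$. □

To finish, take a ladder of length $N$ with all steps at least $\delta$. Put
$$M_{jk}=\langle\theta^{(j)},q^{(k)}\rangle,\qquad\Omega=M-M^{\mathsf T}.$$
Then $\Omega$ is ordered, has rank at most $r=2C$, and satisfies $\gamma_2(\Omega)\le2\sqrt C$. The ladder inequalities also give $|M_{jk}|\le|\Omega_{jk}|$ for $j\ne k$.

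Let $i=\lceil\log_2(4C^{3/2}/\delta)\rceil$, and suppose that $N\ge(C+1)e^{i\tau}$. Applying Lemma A.2 $i$ times leaves at least $C+1$ indices on which all off-diagonal entries of $M$ have absolute value at most $\delta/(2C)$. The diagonal entries are at least $\delta$. So $M$ has a strictly diagonally dominant, and hence invertible, submatrix of size $C+1$. This contradicts $\operatorname{rank}M\le C$. Therefore
$$N<(C+1)e^{i\tau}\lesssim\delta^{-\tau/\log2}.$$
Since $\tau/\log2\le c_0\sqrt C(\log C)^{3/2}$ for an absolute constant $c_0$, the proof is complete. □
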